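# Exact growth of proximity and integrality gap in integer programs with Euclidean norm constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider integer programs (IPs) with a linear objective and constraints $\|A_ix-b_i\|_2\le r_i$, where the matrices $A_i$ are fixed and their row spaces are rational and span $\mathbb R^n$. With two or more constraints, the integrality gap may depend on the right-hand side. We determine how fast it grows. For all such matrices and every nonzero objective, the largest gap over integer feasible real right-hand sides with radii at most $R$ has exact order $R^{1-2^{-d}}$. Here $d\ge0$ is an integer defined from the row spaces and the objective. Thus $1,R^{1/2},R^{3/4},R^{7/8},\dots$ are the only possible rates, and all of them occur. The same law holds for proximity. As consequences, we characterize the matrices in this class with bounded proximity, show that intersections of two or more ellipsoids in dimension at least two have rate $\sqrt R$, and prove that computing the rate is NP-hard.

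**Keywords** integer programming · second-order cone programming · proximity · integrality gap · facial reduction

**Mathematics Subject Classification (2020)** 90C10 · 90C25 · 90C31

## 1 Introduction

Let $A$ be a matrix with row blocks $A_i\in\mathbb R^{m_i\times n}$, $i=1,\dots,m$, and let $\alpha\in\mathbb R^n$. For a real right-hand side $\mathbf u=(b_i,r_i)_{i=1}^m$, consider the IP

$$\min\{\alpha^Tx: x\in\mathcal S(\mathbf u)\cap\mathbb Z^n\},\qquad \mathcal S(\mathbf u):=\{x\in\mathbb R^n:\|A_ix-b_i\|_2\le r_i,\ i=1,\dots,m\}.\tag{1}$$

Constraint $i$ is *linear* if $m_i=1$, in which case it describes a slab. Otherwise it is *nonlinear* and describes an ellipsoid or an elliptic cylinder. We assume the following throughout.

**Assumption 1** *Each $A_i$ has full row rank, its row space $V_i$ is rational, and $V_1+\dots+V_m=\mathbb R^n$.*

For $R\ge1$, let $\mathcal U(R)$ be the set of right-hand sides for which (1) is feasible and every nonlinear constraint has $r_i\le R$. We ask how two quantities grow with $R$.

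- **Worst-case proximity:**
$$\mathbf{Prox}(R):=\sup_{\mathbf u\in\mathcal U(R)}\ \max_{\hat x\in\mathcal S(\mathbf u)}\ \min_{z\in\mathcal S(\mathbf u)\cap\mathbb Z^n}\|z-\hat x\|_2 .$$
- **Worst-case integrality gap:**
$$\mathbf{IG}_\alpha(R):=\sup_{\mathbf u\in\mathcal U(R)}\Big(\min_{z\in\mathcal S(\mathbf u)\cap\mathbb Z^n}\alpha^Tz-\min_{x\in\mathcal S(\mathbf u)}\alpha^Tx\Big).$$

If all constraints are linear, both are bounded by the theorem of Cook, Gerards, Schrijver and Tardos [3]. See [1,4,8,9] for refinements and [6] for separable convex objectives. Nonlinear constraints were studied by Kocuk and Morán [7]. They prove that both quantities are bounded for a single ellipsoid. They also exhibit two discs with a gap of order $\sqrt R$ [7, Examples 7 and 10], and they treat two spheres under a condition on their overlap. Their examples raise the question of whether the square root is the only alternative to a bounded gap and, if not, which other rates are possible. We know of no earlier bound for general systems (1) that is sublinear in the radii.

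Our answer uses two nonnegative integers, the *depths* $d(A,\alpha)$ and $d(A)=\max_\alpha d(A,\alpha)$. They are defined in Section 2.2 by linear algebra on $V_1,\dots,V_m$.

**Theorem 1** *Under Assumption 1, for every $\alpha\ne0$ and all $R\ge1$,*

$$\mathbf{IG}_\alpha(R)=\Theta\big(R^{\,1-2^{-d(A,\alpha)}}\big),\qquad \mathbf{Prox}(R)=\Theta\big(R^{\,1-2^{-d(A)}}\big).$$

*The implied constants depend only on $(A,\alpha)$ and on $A$, respectively.*

Exponents of the form $2^{-d}$ are familiar from continuous error bounds. Wang and Pang [12] obtain them for convex quadratic systems, and Sturm [11] for linear matrix inequalities. Recently, Yi, Li and Pong [13] proved the exponent $2^{-\min\{m,n\}}$ for a class that contains the continuous systems in (1). The chains that define our depth are modeled on facial reduction [2] and on the singularity degrees in these works. Those bounds, however, concern one fixed system and have constants that depend on it. In Theorem 1 the right-hand side varies and may approach a degenerate position at any speed as $R$ grows. Our main task is to show that such positions never beat the exactly degenerate ones.

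The paper is organized as follows.

- **Illustrative examples**: Section 3 shows that every rate occurs and that the rate depends on the objective.
- **Structural results for chains**: Section 4 develops a basis exchange argument that compares nearly degenerate positions with exact ones.
- **Proximity results for norm-constrained IPs**: Section 5 proves Theorem 1.
- **Proximity results for special systems**: Section 6 characterizes bounded proximity, treats ellipsoids, and proves NP-hardness.

**Remark 1** *Two comments on scope are in order.*

- **Constraints.** *Lorentz cone constraints that define paraboloids, hyperboloids or cones are not covered. Our lower bounds use only right-hand sides with $\|b_i\|_2,r_i\le R$ for all $i$, so Theorem 1 also holds with this stronger restriction.*
- **Lattices and constants.** *The upper bounds hold, with the same proof, for $\mathbb Z^{n_1}\times\mathbb R^{n_2}$. The lower bounds are proved for $\mathbb Z^n$. The proof of the upper bounds does not give explicit constants.*

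## 2 Preliminaries

### 2.1 Definitions and notation

All norms are Euclidean, and $e_1,\dots,e_n$ are the unit vectors of $\mathbb R^n$. Outside Section 4.2 we write $\tau_k=R^{1-2^{-k}}$, so that $\tau_0=1$ and $\tau_{k+1}^2=R\tau_k$.

**Fact 1 (Rado [10])** *One can choose linearly independent vectors $w_j\in W_j$ from subspaces $W_1,\dots,W_s$ if and only if, for every $t$, any $t$ of these subspaces span a space of dimension at least $t$.*

### 2.2 Chains and depth

**Definition 1** *Take disjoint nonempty sets $G_1,\dots,G_d\subseteq\{1,\dots,m\}$ and a nonzero vector $g_i\in V_i$ for each $i$ in their union. Put $F_0=\{0\}$ and*

$$F_k=F_{k-1}+\sum_{i\in G_k}V_i,\qquad U_k=F_{k-1}+\operatorname{span}\{g_i:i\in G_k\},\qquad \ell_k=\sum_{i\in G_k}g_i .$$

*These data form a* chain *of length $d$ if*

*(C1) for $1\le k\le d$, we have $\sum_{i\in G_k}y_ig_i\in F_{k-1}$ exactly when all the scalars $y_i$ are equal;*

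*(C2) for $2\le k\le d$, we have $\ell_k\notin U_{k-1}$.*

**Definition 2** *A chain of length $d\geq 1$* reaches *$\alpha$ if there are vectors $h_1,\dots,h_s\in V_1\cup\dots\cup V_m$ ($s\ge0$), linearly independent modulo $F_d$, such that $\alpha-\sum_jh_j\in F_d\setminus U_d$. The* depth *$d(A,\alpha)$ is the largest length of a chain that reaches $\alpha$, or $0$ if there is none.*

The vector $g_i$ should be pictured as the inward normal of constraint $i$ at the origin. By (C1), once the earlier groups are held fixed, the constraints in $G_k$ leave each other no room. By (C2), the curvature of the previous group gives them room again.

### 2.3 Orders of magnitude

To compare quantities along a sequence of instances, we use an ultrapower $\mathbb K$ of $\mathbb R$ with respect to a nonprincipal ultrafilter on $\mathbb N$ [5]. This is an ordered field containing $\mathbb R$. A sequence of instances defines one instance over $\mathbb K$, and all first-order statements about real numbers and integers remain valid.

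For $b\geq 0$, we write $a\lesssim b$ if $|a|\le Cb$ for some real $C$, and $a\gg b$ otherwise. A number is *infinitesimal* if its absolute value is below every positive real. Real subspaces are extended to $\mathbb K$ without change of notation.

**Fact 2** *Let $Y$ be a real subspace. A real vector at infinitesimal distance from $Y$ lies in $Y$. Every unit vector of $Y$ over $\mathbb K$ is a combination, with coefficients $\lesssim1$, of any given finite real spanning set of $Y$.*

## 3 Illustrative examples

The first example is an integer version of the system $x_{k+1}^2\le x_k$, which is classical in the theory of error bounds.

**Example 1 (Every rate occurs)** Let $n\ge2$ and consider

$$|x_1|\le\tfrac12,\qquad (x_k-R)^2+x_{k+1}^2\le R^2,\quad k=1,\dots,n-1 .$$

The origin is the only integer solution, and the point with $x_k=\tau_{k-1}/2$ is feasible. Hence the gap for $\alpha=-e_n$ is at least $\tau_{n-1}/2$. In the corresponding chain, $G_1$ consists of the first two constraints with vectors $\mp e_1$. For $k\ge2$, the set $G_k$ consists of the $k$th cylinder with vector $e_k$. By Corollary 1(ii) below, the depth is exactly $n-1$.

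**Example 2 (The objective matters)** Let $n\ge3$, and let the row spaces be $\operatorname{span}\{e_1,e_j\}$, $j=2,\dots,n$. All vectors in a chain are multiples of $e_1$, so (C2) excludes chains of length two. The depth is $0$ if $\alpha$ is a multiple of $e_1$, and $1$ otherwise.

Now take $n=3$ and add a linear constraint on $x_2+x_3$. For every $\eta\ne0$, the vectors

$$e_1+\eta e_2,\qquad -e_1+\eta e_3,\qquad -\eta(e_2+e_3)$$

form a chain that reaches $e_1$. Thus a linear constraint that does not involve $x_1$ makes the gap for the objective $x_1$ unbounded. This chain degenerates as $\eta\to0$. An upper bound has to cover right-hand sides for which $\eta$ is an arbitrary function of $R$.

## 4 Structural results for chains

### 4.1 The depth filtration

Let $M=\sum_i m_i$ and write $\mathbb R^M=E_1\oplus\dots\oplus E_m$, where the *block* $E_i$ is the coordinate subspace belonging to $A_i$. The map $A^T$ sends $E_i$ isomorphically onto $V_i$. A *flat* is a subspace of the form $\ker A^T+\sum_{i\in I}E_i$. A block is *in* the flat $F$ if it is contained in $F$.

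In this section we transport chains to $\mathbb R^M$. Each $g_i$ is replaced by its preimage in $E_i$, and each of $F_k$ and $U_k$ by its full preimage under $A^T$. In particular $F_0=\ker A^T$. We also set $U_0=\{0\}$ and admit the empty chain, of length $0$.

For a flat $F$ and $k\ge0$, define the subspace

$$L_k(F):=F\cap\bigcap\,(U_l+\operatorname{span}h).\tag{2}$$

The intersection runs over all chains of length $l>k$ with $F_l\subseteq F$, and all bases $h$ of $F$ modulo $F_l$ that consist of vectors from blocks in $F$. Put $L_{-1}(F)=\{0\}$. These subspaces increase with $k$ and equal $F$ for $k\ge m$. Extending the independent family in Definition 2 to a basis shows that, for $k\ge0$,

$$w\in L_k(\mathbb R^M)\iff d(A,A^Tw)\le k.\tag{3}$$

**Lemma 1** *Let $F\subseteq F'$ be flats, and let $h$ be a family of vectors from blocks in $F'$ that spans $F'$ modulo $F$. Then $L_k(F')\subseteq L_k(F)+\operatorname{span}h$ for all $k\ge0$.*

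*Proof* We may assume that $h$ is a basis modulo $F$. Let $w\in L_k(F')$, and let $f$ be its component in $F$ along $\operatorname{span}h$. For any chain and basis $h'$ occurring in (2) for $F$, the same chain with $(h',h)$ occurs in (2) for $F'$. Hence $w\in U_l+\operatorname{span}(h',h)$, which gives $f\in U_l+\operatorname{span}h'$. □

**Lemma 2** *Let $F\subsetneq F'$ be flats, $s=\dim F'-\dim F$ and $k\ge0$. Let $\gamma_1,\dots,\gamma_s$ be vectors from blocks that are in $F'$ but not in $F$, such that $H=F+\operatorname{span}\gamma$ is a hyperplane of $F'$. Suppose that $\ell=\sum_t y_t\gamma_t\in F\setminus L_{k-1}(F)$, and that for some $j$ with $y_j\ne0$ the block of $\gamma_j$ is not contained in $H$. Then $L_k(F')\subseteq H$.*

*Proof* There are a chain of length $l\ge k$ and a basis $h$ of $F$ modulo $F_l$, taken from blocks in $F$, such that

$$\ell':=\sum_t y_t\gamma_t-\sum_t c_th_t\in F_l\setminus U_l\tag{4}$$

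for suitable $c_t$. For $k\ge1$ this follows from (2). For $k=0$ take the empty chain and any $h$. Then $\ell'\ne0$, because $\ell\neq 0$ and the $h_t$ are supported on different blocks than $\ell$.

The family $(\gamma,h)$ spans $H$ modulo $F_l$ and has $\dim H-\dim F_l+1$ members. Hence (4) is its only linear relation modulo $F_l$, up to scaling. Group the terms of (4) with nonzero coefficients by block. No group sums to zero, since that group would be the whole relation and would give $\ell'=0$. The group sums therefore satisfy (C1) and (C2), and they extend the chain to length $l+1$.

We have $U_{l+1}\subseteq H$, while $F_{l+1}\not\subseteq H$ because it contains the block of $\gamma_j$. So $(\gamma,h)$ contains a basis $h'$ of $F'$ modulo $F_{l+1}$, and $L_k(F')\subseteq U_{l+1}+\operatorname{span}h'\subseteq H$. □

### 4.2 Weighted bases

In this subsection, $\tau_0\lesssim\tau_1\lesssim\cdots$ are arbitrary positive elements of $\mathbb K$. This freedom is needed in the induction.

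Let $F\subseteq F'$ be flats. Call a block *new* if it is in $F'$ but not in $F$. We fix weighted *test vectors* of two kinds, which together span $F'$.

- The *old* test vectors form a real basis of $F$ that contains a basis of each $L_l(F)$. Such a vector $a$ has weight $\xi(a)=\tau_l$, where $l$ is least with $a\in L_l(F)$.
- The *new* test vectors are the coordinate vectors of the new blocks. Those of $E_i$ have a common weight $\xi(a)=\xi_i>0$.

A linear form $\varphi$ on $F'$ is *bounded* if $\varphi(a)\lesssim\xi(a)$ for every test vector $a$.

Given a basis of $F'$ over $\mathbb K$, let $\pi_g$ be the coordinate form of its member $g$. If $g$ carries a weight $\sigma_g>0$, put $\varphi_g=\sigma_g\pi_g$. Replacing a member $j$ by a vector $a$ with $\pi_j(a)\ne0$ changes the coordinate forms to

$$\pi'_a=\pi_j/\pi_j(a),\qquad \pi'_g=\pi_g-\pi_g(a)\,\pi'_a .$$

These formulas justify the following two operations.

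- **Pivoting.** A test vector $a$ is *dominant* for $j$ if $\pi_j(a)\neq0$ and $\xi(a)\pi_j/\pi_j(a)$ is bounded. Any maximizer of $|\pi_j(a)|/\xi(a)$ is dominant. Replace $j$ by a dominant $a$, with weight $\sigma_a=\xi(a)$. Then $\varphi'_a$ is bounded, and every other $\varphi_g$ that was bounded stays bounded.
- **Inserting.** Suppose that $\varphi_g$ is bounded for all weighted members $g$, and that $\max_g|\varphi_g(w)|$ is positive and attained at $j$. Replace $j$ by $w$, with this maximum as its weight. Then all the forms $\varphi'_g$ and $\varphi'_w$ are bounded.

**Definition 3** *A* frame *for $(F,F')$ is a basis of $F'$ over $\mathbb K$ consisting of a real vector $w$, a set $O$ of old test vectors, and a set $B$ of unit vectors $g$, each in a new block $E_{i(g)}$. The members of $B\cup\{w\}$ carry positive weights $\sigma_g$, and we require the following.*

*(F1) The form $\varphi_g$ is bounded for each $g\in B\cup\{w\}$.*

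*(F2) For $g\in B$ and $l\ge0$, if $\sigma_g\lesssim\tau_l$ then $\xi_{i(g)}\lesssim\tau_{l+1}$.*

*(F3) For every flat $Y$ with $F\subseteq Y\subseteq F'$,*
$$p(Y):=\dim Y-|O|-|\{g\in B:E_{i(g)}\subseteq Y\}|\ge1 .$$

*A vector $g\in B$ is* thin *if $\xi_{i(g)}\gg\sigma_g$.*

Note that $p(F')=1$, and that (F2) is automatic for vectors that are not thin. In Section 5, (F2) will express the fact that a cap of height $\sigma$ on a ball of radius $R$ has diameter $O(\sqrt{R\sigma})$.

**Proposition 1** *If the vector $w$ of a frame lies in $L_k(F')$, where $k\geq 0$, then $\sigma_w\lesssim\tau_k$.*

*Proof* Among all counterexamples, with any $k$ and any sequence $\tau$, choose one with $\dim F'-\dim F$ minimal and then with as few thin vectors as possible. Thus $\sigma_w\gg\tau_k$. If $F=F'$, then $w$ is a real combination of test vectors of weight $\lesssim\tau_k$, and so $\sigma_w=\varphi_w(w)\lesssim\tau_k$. Hence $F\ne F'$.

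Let $Z$ be a minimal flat with $F\subsetneq Z\subseteq F'$ and $p(Z)=1$.

**Claim 1.** *No thin vector $g$ with block in $Z$ has a dominant new test vector $a$ with block in $Z$.*

Otherwise, pivot $a$ in for $g$. This preserves (F1) and (F2) and removes a thin vector, so (F3) must fail afterwards. Therefore some flat $Y$ with $p(Y)=1$ contains the block of $a$ but not the block of $g$. Let $X$ be the sum of $F$ and all blocks that are in both $Y$ and $Z$. Counting dimensions and basis vectors gives

$$p(X)+p(Y+Z)\le p(Y)+p(Z)=2,$$

so $p(X)=1$. But $F\subsetneq X\subsetneq Z$, contrary to the choice of $Z$. This proves Claim 1.

We will twice change weights without changing the basis, $\sigma_w$ or $\tau_k$, and without creating thin vectors. By minimality, the resulting counterexample has the same thin vectors, and Claim 1 applies to it.

**Claim 2.** *We have $Z=F'$.*

Suppose not. Call a basis vector *inner* if it lies in $O$, or lies in $B$ and has its block in $Z$. Call the others, including $w$, *outer*. The inner vectors span a hyperplane of $Z$. Hence the restrictions of the outer forms $\varphi_g$ to $Z$ are proportional. Let $\psi$ be one of largest norm. We first show that

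$$\psi(f)\lesssim\tau_l\qquad\text{for all } l\ge0\text{ and all real }f\in L_l(Z).\tag{5}$$

Let $\lambda\lesssim1$ be the maximum of $|\varphi(a)|/\xi(a)$, where $a$ ranges over the new test vectors with block in $Z$, and $\varphi$ ranges over $\psi$ and the forms $\varphi_g$ of the thin inner vectors. If $\lambda=0$, then $\psi$ vanishes on the new blocks in $Z$, and (5) follows from Lemma 1.

Let $\lambda>0$. Multiply by $\lambda$ the weights $\xi_i$ of the new blocks in $Z$, and also the weights of the inner members of $B$ that are not thin. This preserves (F1), by the choice of $\lambda$, and it preserves (F2). A maximizing pair now satisfies $|\varphi(a)|=\xi(a)$. If $\varphi$ belonged to a thin inner vector, $a$ would be dominant for that vector. So Claim 1 gives $\varphi=\psi$.

Consequently the inner vectors and $a$ form a basis of $Z$. With $\sigma_a=\xi(a)$, its weighted coordinate forms are

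$$\pm\psi\qquad\text{and}\qquad \varphi_g|_Z-\frac{\varphi_g(a)}{\psi(a)}\,\psi\quad(g\in B\text{ inner}),$$

and these are bounded. Given $f$ as in (5) with $\psi(f)\neq0$, insert $f$ into this basis. Its weight is at least $|\psi(f)|$. The result is a frame for $(F,Z)$: the value $p(F)$ is unchanged, and the flats strictly between $F$ and $Z$ had $p\ge2$ and lose at most one. Since $\dim Z<\dim F'$, minimality gives (5).

Now pass to the pair $(Z,F')$, keeping the weights of the blocks that are not in $Z$. By (5), the outer forms are bounded with respect to the test vectors of this pair. Pivot out the inner vectors one at a time, using dominant test vectors of this pair. For a flat $Y\supseteq Z$, every removed vector was counted in $p(Y)$, so $p(Y)$ does not decrease. We obtain a frame for $(Z,F')$ with the same $w$ and $\sigma_w$. This contradicts minimality and proves Claim 2.

For $\gamma=(\gamma_g)_{g\in B}\in\prod_g E_{i(g)}$ and real $f\in F'$, let

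$$D_f(\gamma)=\det(O,\gamma,f),$$

computed in a real basis of $F'$. This is a real multilinear function of $\gamma$, and $D_w\not\equiv0$. Apply Fact 1 to the lines spanned by the members of $O$, the blocks $E_{i(g)}$ and $F$. Its hypothesis holds by the independence of $O\cup B$ and by (F3). Thus $D_f\not\equiv0$ for some $f\in F$.

Choose a real $\gamma^*$ at which neither $D_w$ nor $D_f$ vanishes. Then $\gamma^*$ spans $F'$ modulo $F$, so $w\in L_k(F)+\operatorname{span}\gamma^*$ by Lemma 1. Since $w\notin\operatorname{span}(O,\gamma^*)$, we get

$$L_k(F)\not\subseteq\operatorname{span}(O,\gamma^*).\tag{6}$$

**Claim 3.** *There is a thin vector, and $p(F)=1$.*

Suppose that no vector is thin. Let $W$ be the span of $O$, $L_k(F)$ and the new blocks with $\xi_i\lesssim\tau_k$. Let $B_0$ consist of the members of $B$ in those blocks. Every $g\in(B\setminus B_0)\cup\{w\}$ has $\sigma_g\gg\tau_k$. On the other hand, $\varphi_g\lesssim\tau_k$ on the unit vectors of $W$, by (F1) and Fact 2. Hence every unit vector of $W$ is infinitesimally close to the subspace $\operatorname{span}(O,B_0)$ of $W$, which must therefore equal $W$. By counting, $O$ and $(\gamma^*_g)_{g\in B_0}$ also form a basis of $W$. This contradicts (6).

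If $p(F)\ge2$, then by Claim 2 every flat $Y$ with $F\subseteq Y\subsetneq F'$ has $p(Y)\ge2$. Pivoting out a thin vector would then preserve (F3), contrary to minimality. This proves Claim 3.

So exactly one old test vector $f_0$ lies outside $O$. Let $k_0$ be least with $f_0\in L_{k_0}(F)$. By (6), we have $k_0\le k$.

*Case 1: $k_0<k$.* We have $\pi_g(f_0)\lesssim\tau_{k_0}/\sigma_g$. This is infinitesimal for $g=w$ and, by (F2), for every $g\in B$ with $\xi_{i(g)}\gg\tau_{k_0+1}$. Fact 2 gives

$$f_0\in\operatorname{span}O+\sum\{E_i\text{ new}:\xi_i\lesssim\tau_{k_0+1}\}.\tag{7}$$

Let $\lambda$ be the maximum of $|\varphi_g(a)|/\xi(a)$ over thin $g$ and new test vectors $a$. Then $0<\lambda\lesssim1$. Divide the weights of the thin vectors by $\lambda$, and replace $\tau_{k_0}$ by $\min\{\tau_{k_0}/\lambda,\tau_{k_0+1}\}$.

We check that this is still a frame. The rescaled forms satisfy the required bounds on the new test vectors and vanish on $O$. Their values at $f_0$ are $\lesssim\tau_{k_0}/\lambda$, and also $\lesssim\tau_{k_0+1}$ by (7). So (F1) holds. If the new weight of a thin vector is $\lesssim$ the new $\tau_l$, then its old weight was $\lesssim$ the old $\tau_l$. So (F2) holds.

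Now $|\varphi_g(a)|=\xi(a)$ for some thin $g$ and some new test vector $a$. Thus $a$ is dominant for $g$, contradicting Claims 1 and 2.

*Case 2: $k_0=k$.* Since $F=\operatorname{span}(O,f_0)$, we have $D_{f_0}\not\equiv0$. By Cramer's rule, the value of $D_{f_0}/D_w$ at $\gamma=B$ is $\pi_w(f_0)\lesssim\tau_k/\sigma_w$, which is infinitesimal. This nonzero real rational function is therefore not constant.

It follows that we can select an argument $\gamma_j$ and fix real values of the others so that $D_{f_0}$ and $D_w$ are linearly independent linear forms in $\gamma_j$. Choose a real $\gamma_j$ with $D_{f_0}=0\ne D_w$. Then $H=\operatorname{span}(O,\gamma)$ is a hyperplane of $F'$ that contains $F$ but not $w$.

Write $f_0\equiv\ell:=\sum_gy_g\gamma_g$ modulo $\operatorname{span}O$. Since $L_{k-1}(F)\subseteq\operatorname{span}O$, we have $\ell\in F\setminus L_{k-1}(F)$. Some other value $\gamma_j'$ in the same block makes $D_{f_0}$ nonzero. This forces both $y_j\ne0$ and $\gamma_j'\notin H$. Finally, $|B|=\dim F'-\dim F$. Lemma 2 now gives $w\in L_k(F')\subseteq H$, a contradiction. □

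## 5 Proximity results for norm-constrained IPs

### 5.1 Upper bound

**Proposition 2** *For every $\alpha$ there is a constant $C$ with the following property. If $R\geq1$, $\mathbf u\in\mathcal U(R)$, $\hat x\in\mathcal S(\mathbf u)$, and $z$ minimizes $\|A(\hat x-z)\|$ over $\mathcal S(\mathbf u)\cap\mathbb Z^n$, then $|\alpha^T(\hat x-z)|\le C\tau_{d(A,\alpha)}$.*

*Proof* Otherwise, a sequence of instances gives one instance over $\mathbb K$ with $|\alpha^T(\hat x-z)|\gg\tau_{d(A,\alpha)}$.

*Room around the midpoint.* Let $\delta_i=A_i(\hat x-z)$ and $t_i=\|\delta_i\|$. Write $b_i-A_iz-\delta_i/2=\rho_i\nu_i$ with $\rho_i\ge0$ and $\|\nu_i\|=1$, and put $s_i=t_i^2/R+|\nu_i^T\delta_i|$. We claim that a point $x$ with $A_i(x-z)=\delta_i/2+\varepsilon$ satisfies constraint $i$ whenever

$$\|\varepsilon\|\le t_i/4\quad\text{and, if $i$ is nonlinear,}\quad\nu_i^T\varepsilon\ge-s_i/16 .\tag{8}$$

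For linear $i$ this follows from convexity. For nonlinear $i$, the feasibility of $z$ and $\hat x$ gives $\rho_i^2+t_i^2/4+\rho_i|\nu_i^T\delta_i|\le r_i^2$. In particular $\rho_i\le R$, and so

$$\|\varepsilon-\rho_i\nu_i\|^2\le\rho_i^2+\rho_is_i/8+t_i^2/16\le r_i^2 .$$

*Controlled flats.* The subspaces $\bigcap_{i\in I}\ker A_i$ are rational. Hence there is a real $K$ such that, for any $v$ in one of them, the same subspace contains an integer vector $\zeta$ with $\|A(\zeta-v)\|\le K-1$. Define $q\in\mathbb K^M$ by $q_i=\delta_i/2+K\nu_i$. We identify vectors with linear forms through the inner product.

Call a flat $F$ *controlled* if $q(f)\lesssim\tau_k$ for all $k\ge0$ and all real $f\in L_k(F)$. It suffices to prove that $\mathbb R^M$ is controlled. Indeed, if $\alpha=A^Tw$, then $\alpha^T(\hat x-z)-2q(w)\lesssim1$, and (3) gives a contradiction.

The flat $\ker A^T+\sum_{t_i\lesssim1}E_i$ is controlled, because $q\lesssim1$ on its real vectors. Let $F$ be a maximal controlled flat containing it, and suppose that $F\ne\mathbb R^M$. Take test vectors for $(F,\mathbb R^M)$, with $\xi_i=t_i\gg1$ on the new blocks. Since $F$ is controlled, there is a real $\Omega\ge1$ with

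$$\sum_{a\text{ old}}|q(a)|/\xi(a)\le\Omega/(16M).$$

*A basis of maximum volume.* Consider the following weighted candidates $c$:

- each old test vector $a$, with weight $\Omega\xi(a)$;
- each new test vector of $E_i$, with weight $t_i$;
- the vector $\nu_i\in E_i$ for each new nonlinear $i$, with weight $1+s_i$.

Denote these weights by $\sigma_c$. Every candidate satisfies $q(c)\lesssim\sigma_c$. Choose a basis of candidates that maximizes $|\det|/\prod\sigma_c$. By Cramer's rule,

$$|\varphi_g(c)|\le\sigma_c\qquad\text{for every basis member $g$ and every candidate $c$.}\tag{9}$$

In particular, all the forms $\varphi_g$ are bounded. Let $O$ be the set of old test vectors in this basis and $B$ the set of remaining members. Define $p$ as in (F3). Then $p\ge0$ and $p(\mathbb R^M)=0$.

*Case 1: $p(F)=0$.* Here $O$ is a basis of $F$. Put $\eta=\sum_{a\in O}q(a)\pi_a$. By (9), $|\eta(c)|\le\sigma_c/(16M)$ for every candidate. Hence $\|\eta_i\|\le t_i/16$ on each new block, and $|\nu_i^T\eta_i|\le(1+s_i)/16$ if that block is nonlinear.

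The form $q-\eta$ vanishes on $F\supseteq\ker A^T$. So $q-\eta=Av$ for some $v$ with $A_iv=0$ for all blocks in $F$. Choose an integer $\zeta$ that satisfies the same equations and has $\|A(\zeta-v)\|\le K-1$. For a new block, $A_i\zeta=\delta_i/2+\varepsilon_i$, where

$$\varepsilon_i=K\nu_i-\eta_i+A_i(\zeta-v).$$

We have $\|\varepsilon_i\|\le2K+t_i/16\le t_i/4$. For nonlinear $i$ we also have $\nu_i^T\varepsilon_i\ge1-(1+s_i)/16\ge-s_i/16$. By (8), the point $z+\zeta$ is feasible. The quantity $\|A_i(\hat x-z-\zeta)\|$ is at most $3t_i/4$ on the new blocks and equals $t_i$ on the others. This contradicts the choice of $z$.

*Case 2: $p(F)\ge1$.* Let $F'\supsetneq F$ be a minimal flat with $p(F')=0$. The vectors counted in $p(F')$ form a basis of $F'$. Insert any real nonzero $w\in L_k(F')$ into this basis.

The result is a frame for $(F,F')$. Condition (F1) follows from (9), and (F3) follows from the minimality of $F'$. Condition (F2) holds because $1+s_i\lesssim\tau_l$ implies $t_i\lesssim\sqrt{R\tau_l}=\tau_{l+1}$. Expanding $w$ in the basis before insertion and applying Proposition 1, we obtain

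$$q(w)=\sum_g\pi_g(w)\,q(g)\lesssim\max_g|\varphi_g(w)|=\sigma_w\lesssim\tau_k .$$

Thus $F'$ is controlled, contradicting the maximality of $F$. □

### 5.2 Lower bound

We return to real numbers and to chains in $\mathbb R^n$.

**Proposition 3** *If a chain of length $d\ge1$ reaches $\alpha$, then there is $c>0$ such that $\mathbf{IG}_\alpha(R)\ge c\,\tau_d$ for all large $R$.*

*Proof* Group the vectors $h_j$ of Definition 2 by constraint. This gives a further index set $G_{d+1}$, possibly empty, and vectors $g_i\in V_i$ that are independent modulo $F_d$, such that

$$\alpha=\sum_{i\in G_{d+1}}g_i-\ell_{d+1},\qquad \ell_{d+1}\in F_d\setminus U_d .$$

The tuples $(g_i)_{i\in G_1}$ with sum zero form a rational subspace. In it, the conditions that the rank is $|G_1|-1$ and that $\ell_2\notin U_1$ together define an open set. After perturbing and scaling, we may therefore assume that $g_i\in\mathbb Z^n$ for $i\in G_1$.

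*Directions.* For $k=1,\dots,d$, choose $v_k\perp U_k$ with $\ell_{k+1}^Tv_k>0$. We can arrange that some $j\in G_1$ satisfies

$$\text{(a)}\quad\ell_2\in\sum_{i\in G_1\setminus\{j\}}V_i\qquad\text{or}\qquad\text{(b)}\quad A_jv_1=0 .$$

Indeed, suppose that (a) fails for an index $j'$. Then $v_1$ can be chosen orthogonal to all $V_i$ with $i\in G_1\setminus\{j'\}$, and the sum of these spaces contains $U_1$. Since $|G_1|\ge2$, (b) holds for any other index $j\in G_1$.

By (C1) and the independence of the vectors of $G_{d+1}$, we can add to each $v_k$ a vector of $F_k^\perp$ so that, for $i\in G_{k+1}$,

$$g_i^Tv_k=\frac{\ell_{k+1}^Tv_k}{|G_{k+1}|}\quad(k<d),\qquad g_i^Tv_d=\frac{\ell_{d+1}^Tv_d}{|G_{d+1}|+1}.$$

These numbers are positive, $\alpha^Tv_d<0$, and (b) is unaffected. Finally, choose $v_0$ with $g_i^Tv_0=1$ for $i\in G_1\setminus\{j\}$.

*Right-hand side.* Write $g_i=\kappa_iA_i^T\nu_i$ with $\kappa_i>0$ and $\|\nu_i\|=1$. For $i\ne j$ in $G_1\cup\dots\cup G_{d+1}$, set $b_i=R\nu_i$ and $r_i=R$. Constraint $i$ then reads

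$$\kappa_i\|A_ix\|^2\le2R\,g_i^Tx .\tag{10}$$

In case (a), put $\theta=1/(2\kappa_j)$, $b_j=(R-\theta)\nu_j$ and $r_j=R$. Constraint $j$ then reads

$$\kappa_j\|A_jx+\theta\nu_j\|^2\le2R\,(g_j^Tx+\tfrac12).$$

In case (b), put $b_j=0$, and let $r_j>0$ be a constant so small that every integer solution has $A_jx=0$. This is possible because $V_j$ is rational. For all remaining constraints, put $b_i=0$ and $r_i=R$. The origin is feasible for large $R$.

*A continuous solution.* Let $\hat x=\epsilon\sum_{k=0}^d\tau_kv_k$. For $i\in G_k$ we have $A_iv_l=0$ when $l>k$, and $g_i^Tv_k=0$ when $k\le d$. Hence, as $R\to\infty$,

$$g_i^T\hat x=\epsilon\,\tau_{k-1}\big(g_i^Tv_{k-1}+o(1)\big),\qquad\|A_i\hat x\|^2=O(\epsilon^2\tau_k^2)=O(\epsilon^2R\,\tau_{k-1}).$$

Thus (10) holds for a small fixed $\epsilon>0$ and large $R$. Constraint $j$ holds as well, since $g_j^T\hat x=O(\epsilon)$, and $\|A_j\hat x\|$ is $O(\epsilon\sqrt R)$ in case (a) and $O(\epsilon)$ in case (b). The remaining constraints hold because $\|\hat x\|=o(R)$. So $\hat x$ is feasible, and $\alpha^T\hat x\le-c'\tau_d$ for some constant $c'>0$.

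*Integer solutions.* Let $z$ be integer and feasible. For $i\in G_1$, the numbers $g_i^Tz$ are integers that are at least $-1/2$ and sum to zero. Hence they all vanish. It follows that $A_iz=0$ for $i\in G_1\setminus\{j\}$ and that $\|A_jz\|=O(\tau_1)$. In both cases (a) and (b), we obtain $\ell_2^Tz=0$.

We show by induction that $\ell_{k+1}^Tz=O(\tau_{k-1})$ for $1\le k\le d$. For $k\ge2$ and $i\in G_k$, we have $0\le g_i^Tz\le\ell_k^Tz=O(\tau_{k-2})$. Then (10) gives $\|A_iz\|=O(\tau_{k-1})$. The earlier groups satisfy the same bound, and $\ell_{k+1}\in F_k$, which completes the induction. Therefore

$$\alpha^Tz\ge-\ell_{d+1}^Tz\ge-O(\tau_{d-1}),$$

and the gap is at least $c'\tau_d-O(\tau_{d-1})$. □

*Proof of Theorem 1* Proposition 2 bounds $\mathbf{IG}_\alpha$ from above. Applied to $e_1,\dots,e_n$ with the same point $z$, it also bounds $\mathbf{Prox}$.

Taking all $b_i=0$ and small positive radii gives a neighborhood of the origin with no other integer point. So $\mathbf{IG}_\alpha(R)$ is at least a positive constant for all $R\ge1$. Together with Proposition 3, this gives the lower bound on $\mathbf{IG}_\alpha$. The lower bound on $\mathbf{Prox}$ follows from $\mathbf{IG}_\alpha(R)\le\|\alpha\|\,\mathbf{Prox}(R)$. □

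## 6 Proximity results for special systems

A chain reaches some vector exactly when $U_d\ne F_d$. In that case (C1) and (C2) give

$$\{0\}\subsetneq U_1\subsetneq F_1\subseteq U_2\subsetneq F_2\subseteq\dots\subseteq U_d\subsetneq F_d ,\tag{11}$$

and so every $G_k$ contains a nonlinear constraint.

**Corollary 1** *Under Assumption 1, the following hold.*

*(i) Proximity is bounded independently of the right-hand side if and only if $V_j\cap\sum_{i\ne j}V_i=\{0\}$ for every nonlinear $j$. Otherwise $\mathbf{Prox}(R)$ grows at least like $\sqrt R$.*

*(ii) The depth $d(A)$ is at most $\min\{m,n\}-1$, and at most the number of nonlinear constraints. Example 1 attains both bounds.*

*(iii) Suppose that $m\ge2$, that there is a nonlinear constraint, and that every nonlinear constraint is an ellipsoid, that is, has $V_i=\mathbb R^n$. Then $\mathbf{Prox}(R)=\Theta(\sqrt R)$.*

*Proof* (i) If $d(A)\ge1$, then some nonlinear $j\in G_1$ has $0\ne g_j\in\sum_{i\ne j}V_i$. Conversely, suppose that the intersection is nonzero for a nonlinear $j$. Choose a minimal set $G_1\ni j$ that supports a relation $\sum_i g_i=0$ with $g_i\in V_i$ and $g_j\ne0$. By minimality, the $g_i$ with $i\ne j$ are independent, so this is a chain. If $V_j\subseteq U_1$, then $\dim V_j\ge2$ would yield a nonzero vector of $V_j$ that is a combination of fewer of these $g_i$. This is impossible, so $U_1\ne F_1$.

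(ii) This follows from (11) and $|G_1|\ge2$.

(iii) In (11) we have $F_1=\mathbb R^n$, so $d(A)\le1$. Part (i) gives $d(A)\ge1$. □

Given a graph on $\{1,\dots,n\}$, form a system with one linear constraint on each variable $x_v$ and one disc constraint on $(x_u,x_v)$ for each edge $uv$.

**Corollary 2** *For this system, $d(A)$ is the number of edges in a longest path of the graph. In particular, computing the growth exponent of $\mathbf{Prox}(R)$ is NP-hard, even when each $A_i$ consists of at most two rows of the identity matrix.*

*Proof* A path with $d$ edges gives a chain of length $d$ as in Example 1.

Conversely, take a chain satisfying (11). Each $F_k$ is a coordinate subspace. Let $Y_k\ne\emptyset$ be the set of vertices added at step $k$. Every constraint of $G_k$ involves a vertex of $Y_k$. This is clear if $|G_k|=1$, and otherwise (C1) gives $g_i\notin F_{k-1}$.

The set $Y_k$ induces a connected subgraph, since the constraints meeting one of several components would give a smaller relation in (C1). Also $|Y_1|\ge2$, because $G_1$ contains an edge. For $k\ge2$ we have $\ell_k\in F_{k-1}\setminus F_{k-2}$, so some edge of $G_k$ joins $Y_{k-1}$ to $Y_k$. Passing through $Y_1,\dots,Y_d$ in order gives a path with at least $d$ edges.

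Thus $d(A)=n-1$ if and only if the graph has a Hamiltonian path. □
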